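# The Price of Programming under Concentrated and Truncated Concentrated Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private algorithms are assembled from smaller ones whose costs are added up. We determine how much of concentrated differential privacy (CDP), and of its truncated variant (tCDP), this method can reach.

Our main result is a strict hierarchy. There is an estimation problem on $n$ samples that has a $\rho$-zCDP solution, while every solution composed of $0.99\rho$-zCDP steps costs $\Omega(\rho\log n)$. This holds for arbitrary adaptively chosen steps, even when each individual has a separate privacy account. Conversely, every tCDP algorithm with sufficiently late truncation can be simulated by adding Gaussian and sinh-normal noise to histograms. For constant $\rho$ and a wide range of truncation points, the two bounds match.

**Keywords:** differential privacy, composition, privacy filters, lower bounds

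## 1 INTRODUCTION

Differential privacy [6] is usable because its proofs are modular. A designer chooses a few primitives, calls them as often as needed, and leaves the analysis to a composition theorem. Concentrated differential privacy [5, 7] was designed for this way of working: it abstracts the subgaussian privacy loss that results from many small steps. Bun, Dwork, Rothblum and Steinke [3] relaxed it to tCDP. An algorithm $M$ is $(\rho,\omega)$-tCDP if

$$\mathrm D_\alpha(M(x)\|M(x'))\le\rho\alpha$$

for all neighboring $x,x'$ and all $\alpha\in(1,\omega)$. The case $\omega=\infty$ is $\rho$-zCDP. They also supplied a toolkit, consisting of sinh-normal noise, subsampling, and a reduction from the Gap-Max problem to noise addition.

Composing small steps yields a concentrated guarantee. We ask about the converse. Can everything that the definition permits be obtained by composing small steps, at a comparable total cost? If so, a designer loses nothing by working modularly. If not, some of the definition's power lies beyond every library of small primitives, including those yet to be invented.

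**Programs.** Datasets lie in $\mathcal X^n$, where $\mathcal X$ is finite and contains a null record $\bot$. We write $x_{-S}$ for $x$ with the entries in $S$ replaced by $\bot$, and call $x$ and $x_{-i}$ neighbors. We allow a generous form of composition.

**Definition 1.** A *program of order $\omega$* runs for a fixed finite number of steps. Before step $t$, as a function of the earlier outputs, it chooses a mechanism $M_t$ and *charges* $\rho_t(i,z)\ge0$ for $i\in[n]$ and $z\in\mathcal X$. For all $x$, all $i$ and all $\alpha\in(1,\omega)$, both Rényi divergences of order $\alpha$ between $M_t(x)$ and $M_t(x_{-i})$ must be at most $\alpha\rho_t(i,x_i)$. The program outputs a function of the transcript.

It has *grain* $\gamma$ if no charge exceeds $\gamma$. It has *budget* $B$ if $\sum_t\rho_t(i,z)\le B$ for all $i$, $z$ and all transcripts.

A program of budget $B$ is $(B,\omega)$-tCDP [9]. Charges that ignore $(i,z)$ give ordinary composition with adaptively chosen parameters. General charges also capture parallel composition [14] and individual accounting [8, 9]. Public randomness is a step with no charge.

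**Why small steps are slow.** Suppose that $m$ groups have geometrically increasing sizes $s_1,\dots,s_m$, and that group $k$ holds a table $g_k$ whose entries have about $\rho s_k^2$ bits. We wish to follow the pointers $v_k=g_k(v_{k-1})$. Once $v_{k-1}$ is public, group $k$ can reveal $v_k$ at cost $\rho$.

A program might try to save by working on all levels at once. But until $v_{k-1}$ is almost known, group $k$ does not know which of its exponentially many entries matters. After that, a step of cost less than $\rho$ cannot carry a whole entry. So a program must spend $\Omega(\rho)$ on each level in turn.

With disjoint groups, parallel composition avoids this problem. We therefore secret-share the tables so that everybody takes part at every level. A $\rho$-zCDP algorithm survives this change, while the savings from separate accounts do not.

**Summary of Results.**

- **A strict hierarchy.** Programs whose grain is any constant factor below $\rho$ need budget $\Omega(\rho\log n)$ to do what one $\rho$-zCDP algorithm does. Truncating the steps at $\omega$ only replaces $n$ by $\min\{n,\omega\}$.
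- **Completeness of the tCDP toolkit.** A logarithmic number of Gap-Max calls simulate an arbitrary tCDP algorithm with sufficiently late truncation. In particular, the lower bound is optimal.
- **The role of truncation.** The hierarchy collapses when $\rho\omega^2\le1$.

**Organization.** Sections 1.1 and 1.2 state the results, and Section 1.3 discusses earlier work. Section 2 develops group privacy for parts of an execution. Section 3 defines and solves the hard problem. Section 4 gives the simulation, and Section 5 proves the lower bound.

### 1.1 What Programs Cannot Do

Throughout, $N=\min\{n,\omega\}$ and logarithms are natural.

**Theorem 2 (Hierarchy).** *For every $\xi\in(0,1/2]$ there is $c_\xi>0$ such that the following holds for all sufficiently large $N$. Let $\rho\le1$ satisfy $\rho N^2\ge\log^5N$. There are distributions $D_\pi$ and target values $v(\pi)$ with these properties.*

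1. *A $\rho$-zCDP algorithm, given $n$ independent samples from any $D_\pi$, outputs $v(\pi)$ with probability at least $0.99$.*
2. *Every program of order $\omega$, grain $(1-\xi)\rho$ and budget $c_\xi\,\rho\log(\rho N^2)$ does so with probability at most $0.01$, for uniformly random $\pi$.*

*Part 2 remains true if the grain restriction is waived for Gaussian mechanisms of any dimension, and for $\varepsilon$-DP steps with $\varepsilon\le\sqrt\rho\log N$.*

The threshold on the grain is sharp, since at grain $\rho$ the algorithm of Part 1 is itself a program. The last sentence of the theorem covers every pure step whose usual charge $\varepsilon^2/2$ fits in the budget. Thus the exponential mechanism and the sparse vector technique do not help.

Replacing a record takes two of our moves. So for the replacement adjacency of [3], the theorem holds with grain $(1-\xi)\rho/4$.

The loss can also be measured in samples.

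**Corollary 3.** *There is an estimation problem that is solvable under $1$-zCDP with $n$ samples, but requires $\Omega(n\sqrt{\log n})$ samples from every program of order $\infty$ and budget $1$ whose steps are Gaussian or $O(1)$-DP.*

### 1.2 What Programs Can Do

A program *$\beta$-simulates* $M$ if their outputs are within total variation distance $\beta$ on every input.

**Theorem 4 (Completeness).** *There is a constant $C$ with the following property. Let $n\ge2$, $\rho\in(0,1]$, $\beta\in(0,1/2]$, $L=\log(8n/\beta)$ and $\omega\ge CL/\rho$. Every $(\rho,\omega)$-tCDP algorithm with finite range is $\beta$-simulated by a program of order $\omega/128$, grain $\rho/2$ and budget*

$$O\left(\rho\log N+\sqrt{\rho L}+\log(1/\beta)\right).$$

*Each step that reads the data adds Gaussian or sinh-normal noise to a vector with at most one nonzero entry. If $\omega=\infty$, only Gaussian noise is used and the grain can be arbitrarily small.*

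Fix a small constant $\beta$. Together the theorems determine the worst-case budget needed to simulate at grain $\rho/2$:

- For zCDP with $1/\log n\le\rho\le1$, it is $\Theta(\rho\log n)$.
- For tCDP with constant $\rho$ and $\log\omega\ge\sqrt{\log n}$, it is $\Theta(\log\min\{n,\omega\})$.

The upper bound uses ordinary composition. So in these ranges, individual accounting improves the worst case by at most a constant factor.

Some lower bound on $\rho N^2$ is necessary in Theorem 2.

**Proposition 5.** *If $\rho\omega^2\le1$, every $(\rho,\omega)$-tCDP algorithm is $\beta$-simulated by a program of order $\omega$, arbitrarily small grain and budget $2\rho(1+\log(1/\beta))$.*

### 1.3 Relationship to Prior Work

The closest earlier question is due to Steinke [18], who asked whether Gaussian queries can match the exponential mechanism for selection among $k$ options. Leeman and Manurangsi [13] showed that they can, up to a factor $(\log\log k)^{O(1)}$. Their algorithm thins the candidates at random to create a gap, an idea we also use. We consider arbitrary algorithms and arbitrary primitives.

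The lower bound adapts pointer chasing [16], which Joseph, Mao, Neel and Roth [11] used to separate models of local privacy. Here every step may read the entire dataset and the number of steps is unrestricted, so the bottleneck has to come from group privacy at many scales. The encoding is Shamir's secret sharing [17]. Lemma 6 is the usual Hölder argument for Rényi divergence [5, 15].

The simulation builds on the generalized histogram algorithm of [3]. It also uses correlated sampling [2, 12], applied to privacy in [4], and scores that count changed records [1]. Comparing datasets through their common records appears in [10, 19]. Yu, Deng and Liu [19] use the sum of the largest output probabilities over a neighborhood, as in our Lemma 11, to characterize private learning.

Our results leave two questions open. First, the bounds do not match for small $\rho$. Second, the algorithm of Section 3 is itself a sequence of Gaussian steps, analyzed separately for each *pair of datasets*. We do not know whether that finer accounting, which is not modular in the sense of Definition 1, can simulate every algorithm with constant loss. Our results are also information-theoretic: the hard problem has very long records, and the simulation is inefficient.

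## 2 DEFINITIONS AND BASIC PROPERTIES

Let $d$ be the path metric of the neighbor relation, so $d\le2n$. For a program, $\tau_t$ denotes the first $t$ outputs and $\mathbb P_x$ the law of the transcript on input $x$. Probabilities conditioned on $\tau_t$ are defined by running the program onward from $\tau_t$.

For a dataset $x$ and a nonempty set $G\subseteq[n]$, the average account balance is

$$C_G(t)=\frac1{|G|}\sum_{i\in G}\sum_{t'\le t}\rho_{t'}(i,x_i).$$

Charges are fixed before a step is run, so $C_G(t)$ is determined by $x_G$ and $\tau_{t-1}$.

### 2.1 Group Privacy

**Lemma 6.** *Let $0<a<b$ and $\alpha=b/(b-a)$. If $\mathrm D_\alpha(P\|Q)\le\rho\alpha$, then every $f\ge0$ satisfies*

$$\|f\|_{L^a(P)}\le e^{\rho/(b-a)}\|f\|_{L^b(Q)}.$$

*Proof.* By Hölder's inequality, $\mathbb E_P[f^a]\le\|dP/dQ\|_{L^\alpha(Q)}\|f\|^a_{L^b(Q)}$. The first factor is at most $e^{(\alpha-1)\rho}=e^{a\rho/(b-a)}$. □

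The next lemma applies group privacy to part of an execution, paying only for what the group spends during that part.

**Lemma 7.** *Fix a program of order $\omega$, a dataset $x$, a set $G$ with $2|G|<\omega$, and $p\ge2$. Let $\theta'\le\theta$ be stopping times and let the event $E$ be determined by $\tau_\theta$. For $u\ge0$,*

$$\mathbb P_x\big[E\text{ and }C_G(\theta)-C_G(\theta')\le u\,\big|\,\tau_{\theta'}\big]\le\exp\left(\frac{|G|^2u}{p-1}\right)\mathbb P_{x_{-G}}[E\mid\tau_{\theta'}]^{1/p}.$$

*Proof.* Let $s=|G|$. Delete the members of $G$ one at a time, applying Lemma 6 with exponents that rise from $1$ to $p$ in increments of $(p-1)/s$. The orders required are at most $ps/(p-1)\le2s<\omega$. Hence, for $f\ge0$,

$$\mathbb E[f(M_t(x))]\le\exp\Big(\frac s{p-1}\sum_{i\in G}\rho_t(i,x_i)\Big)\,\mathbb E[f(M_t(x_{-G}))^p]^{1/p}.\tag{1}$$

Put $\phi_t=\mathbb P_{x_{-G}}[E\mid\tau_t]$. Taking $f=\phi_t^{1/p}$ in (1) shows that $\phi_t^{1/p}\exp(-s^2C_G(t)/(p-1))$ is a supermartingale under $\mathbb P_x$. Since $\phi_\theta$ is the indicator of $E$, optional stopping gives the claim. □

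### 2.2 Dividing a Step

A Gaussian mechanism with variance $\sigma^2$ is the average of $J$ independent ones with variance $J\sigma^2$, each carrying a $1/J$ fraction of its charges. So Gaussian steps can be given any grain without changing the budget.

When truncation is early, every algorithm can be divided.

*Proof of Proposition 5.* Consider a step that outputs $M(x)$ with probability $q$ and a blank symbol otherwise. For $\alpha<\omega$ we have $\alpha(\alpha-1)\rho\le1$, so its divergence satisfies

$$e^{(\alpha-1)\mathrm D_\alpha}\le1-q+qe^{\alpha(\alpha-1)\rho}\le1+2q\alpha(\alpha-1)\rho.$$

It may therefore be charged $2q\rho$. Repeat it $\lceil\log(1/\beta)/q\rceil$ times and return the first nonblank output. □

## 3 THE SHARED POINTER PROBLEM

Fix the parameters of Theorem 2. Set

$$\zeta=\xi/20,\quad R=\lceil1/\zeta\rceil,\quad\Lambda=\rho N^2,\quad s_k=R^k\lceil N\Lambda^{-1/4}\rceil,$$

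and let $m$ be the largest integer with $s_m\le N/3$. For $k\ge1$, let $F_k$ be the field of size

$$K_k=2^{R^{2k}b},\qquad b=\lfloor(1-4\zeta)\rho s_0^2/\log2\rfloor.$$

Let $F_0=\{0\}$. For $N$ sufficiently large in terms of $\xi$, we have

$$m=\Theta\Big(\frac{\log\Lambda}{\log R}\Big),\quad m\le\log N,\quad s_0\ge\sqrt N,\quad\rho s_0^2\ge\sqrt\Lambda\ge\log^{5/2}N,\tag{2}$$

$$(1-5\zeta)\rho s_k^2\le\log K_k\le(1-4\zeta)\rho s_k^2.\tag{3}$$

In particular, we may identify the integers $1,\dots,\lceil N^3\rceil$ with distinct nonzero elements of each field.

### 3.1 The Distributions

Take a complete $R$-ary tree with leaves at level $1$ and root at level $m$. The parameter $\pi$ assigns a polynomial $\pi_{w,u}$ over $F_k$, of degree at most $m$, to each level-$k$ node $w$ and each $u\in F_{k-1}$. Define tables and pointers by

$$g_k(u)=\sum_{w\text{ at level }k}\pi_{w,u}(0),\qquad v_0=0,\qquad v_k=g_k(v_{k-1}).$$

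The target is $v(\pi)=v_m$.

A record consists of a leaf, a point $e\le\lceil N^3\rceil$, and the values $\pi_{w,u}(e)$ for all $u$ and all nodes $w$ on the path from that leaf to the root. The universe consists of $\bot$ and all tuples of this format. With probability $(1+\zeta/2)s_m/n$, a sample from $D_\pi$ is the record of a uniformly random leaf and point. Otherwise it is $\bot$.

The *layout* of a dataset lists its null positions and the leaf and point at every other position. It is *balanced* if the points are distinct and every leaf occurs between $s_1$ and $(1+\zeta)s_1$ times. The layout of a sample is independent of $\pi$. By Chernoff and union bounds, it is balanced with probability $1-o(1)$.

The *group* of a node is the set of positions whose leaves lie in its subtree. In a balanced layout, every level-$k$ group $G$ satisfies $s_k\le|G|\le(1+\zeta)s_k$. A dataset is *valid* if its layout is balanced and its values come from some $\pi$. Since $s_1>m$, it then determines $\pi$.

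**Lemma 8.** *Valid datasets with different tables $g_k$ are at distance at least $2(s_k-m)$.*

*Proof.* Some polynomial at a level-$k$ node differs between them. Two distinct polynomials agree on at most $m$ points, so the datasets share at most $m$ records in that node's group. A path between them must delete at least $s_k-m$ records and insert at least as many. □

### 3.2 A Private Algorithm

We make the $k$th stage sensitive to the data only when the input is at a particular distance from validity. Let $d(x)$ be the distance from $x$ to the valid datasets, and put

$$\psi_k(x)=\min\big\{s_k-s_{k-1},\ \max\{s_k-m-d(x),0\}\big\}.$$

If $\psi_k(x)>0$, Lemma 8 shows that all nearest valid datasets have the same $k$th table. Call it $g_k^x$.

**Algorithm 9.** Start with $\hat v_0=0$. For $k=1,\dots,m$:

- Form the vector indexed by $F_k$ with value $\psi_k(x)$ at $g_k^x(\hat v_{k-1})$ and zero elsewhere. If $\psi_k(x)=0$, use the zero vector.
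- Add independent $\mathcal N(0,1/2\rho)$ noise to each coordinate, and let $\hat v_k$ index the largest result.

Output $\hat v_m$.

*Proof of Theorem 2, Part 1.* Fix neighbors $x,x'$. If $\psi_k$ is positive on both, their nearest valid datasets are at distance at most $2(s_k-m)-1$, so $g_k^x=g_k^{x'}$. In every case, and for every $\hat v_{k-1}$, the two vectors at stage $k$ are therefore at Euclidean distance $\delta_k=|\psi_k(x)-\psi_k(x')|$.

As a function of $d(x)$, the quantity $\psi_k$ has slope $-1$ on $[s_{k-1}-m,s_k-m]$ and is constant on either side. These intervals have disjoint interiors, so $\sum_k\delta_k\le|d(x)-d(x')|\le1$. Stage $k$ has Rényi divergence at most $\alpha\rho\delta_k^2$ for every history. The total is thus at most $\alpha\rho$.

On a valid input, $\psi_k(x)\ge(1-\zeta)s_k$. Suppose $\hat v_{k-1}=v_{k-1}$. The correct coordinate falls below $(1-3\zeta/2)s_k$ with probability at most $e^{-\zeta^2\rho s_k^2/4}$. By (3), some other coordinate reaches that threshold with probability at most

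$$K_ke^{-(1-3\zeta)\rho s_k^2}\le e^{-\zeta\rho s_k^2}.$$

By (2), these errors sum to $o(1)$. □

## 4 SIMULATION BY NOISE ADDITION

We now prove Theorem 4. Public randomness fixes the output of $M$ on every dataset, and we then learn that output through a sequence of hashes. Each hash eliminates the nearby competitors, which doubles the gap available for learning the next one.

### 4.1 Counting Nearby Outputs

Let $P_x$ be the law of $M(x)$ on the finite set $\mathcal Y$. Define

$$\Gamma(j)=6j^{3/2}\sqrt{\rho L}+6\rho j^2e^{2j/\omega}.$$

**Lemma 10.** *If $j\ge1$ and $d(x,x')\le j$, the set $E=\{y:P_x(y)>e^{\Gamma(j)}P_{x'}(y)\}$ has $P_x(E)\le e^{-jL}$.*

*Proof.* Take a positive $u\ge2/\omega$ and let $a=(1+u)^j$. Apply Lemma 6 along a path from $x$ to $x'$, with exponents $1,1+u,\dots,a$. Each application uses the order $1+1/u<\omega$. We obtain

$$P_x(E)\le e^{\rho j/u}P_{x'}(E)^{1/a}\le e^{\rho j/u}\big(e^{-\Gamma(j)}P_x(E)\big)^{1/a}.$$

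Since $a\le e^{uj}$ and $a-1\le uje^{uj}$, the claim follows once

$$\Gamma(j)\ge e^{uj}(\rho j/u+uj^2L).$$

This holds with $u=\sqrt{\rho/(jL)}$ if $j\le L/\rho$, with $u=1/j$ if $L/\rho<j\le\omega/2$, and with $u=2/\omega$ otherwise. □

Call $y$ *typical for $x$* if $P_x(y)\le e^{\Gamma(|T|)}P_{x_{-T}}(y)$ for all $T\subseteq[n]$. Because

$$\sum_{T\ne\emptyset}e^{-|T|L}\le\sum_{j\ge1}(\beta/8)^j\le\beta/4,\tag{4}$$

a sample from $P_x$ is typical with probability at least $1-\beta/4$.

Draw public independent standard exponential variables $Z_y$, and let $Y(x)$ minimize $Z_y/P_x(y)$. Then $Y(x)$ has law $P_x$, and the minimum is standard exponential. Call $x$ *regular* if $Y(x)$ is typical for $x$ and the minimum is at most $\lambda=\log(4/\beta)$. Each $x$ is regular with probability at least $1-\beta/2$.

**Lemma 11.** *The set $\mathcal Y_j(x)=\{Y(x'):x'\text{ regular},\ d(x,x')\le j\}$ has expected size at most $2\lambda e^{2\Gamma(j)}$.*

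*Proof.* Let $U(y)=\max_{|T|\le j}P_{x_{-T}}(y)$. Then

$$U(y)\le e^{\Gamma(j)}P_x(y)+\sum_{T\ne\emptyset}P_{x_{-T}}(y)\,\mathbf 1\big[P_{x_{-T}}(y)>e^{\Gamma(|T|)}P_x(y)\big].$$

By Lemma 10 and (4), $\sum_yU(y)\le2e^{\Gamma(j)}$.

If $d(x,x')\le j$, then $x_{-T}=x'_{-T}$ for some $T$ with $|T|\le j$. If $x'$ is also regular, then $y=Y(x')$ satisfies

$$Z_y\le\lambda P_{x'}(y)\le\lambda e^{\Gamma(j)}U(y).$$

Now sum over $y$, using $\Pr[Z_y\le z]\le z$. □

### 4.2 The Simulation

Let $\mathcal C_0$ be the set of values of $Y$ on regular datasets. For $y\in\mathcal C_0$, let $d_y(x)$ be the distance from $x$ to the nearest regular $x'$ with $Y(x')=y$. These are public functions of sensitivity $1$.

**Algorithm 12.** For $r=0,1,\dots$, while $j=2^r\le2n$:

- Put $\beta_r=2^{-r}\beta/8$ and $k_r=\lceil2\lambda e^{2\Gamma(2j)}/\beta_r\rceil$. Draw a public random function $h_r:\mathcal Y\to[k_r]$.
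- For each bucket $a\in[k_r]$, let $D_a(x)$ be the minimum of $j$ and of the values $d_y(x)$ with $y\in\mathcal C_r$ and $h_r(y)=a$.
- Let $D_{(2)}(x)$ be the second smallest of these numbers, and set $f_a(x)=\max\{D_{(2)}(x)-D_a(x),0\}$.
- Add independent noise to the $f_a(x)$ and select the largest. Let $\mathcal C_{r+1}$ consist of the members of $\mathcal C_r$ in that bucket.

Output any remaining candidate, or an arbitrary value if none remains.

As in the generalized histogram algorithm of [3], $f(x)$ has at most one nonzero entry. On neighbors, at most two entries change, each by at most $2$.

*Proof of Theorem 4.* We will choose the noise so that in round $r$, except with probability $\beta_r$, every coordinate has noise of magnitude below $j/2$.

**Accuracy.** Let $x$ be regular. We maintain the invariant that $Y(x)\in\mathcal C_r$ and that every other $y\in\mathcal C_r$ has $d_y(x)\ge2^r$. This holds for $r=0$.

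Given the invariant, $f_a(x)$ equals $j$ for the bucket of $Y(x)$ and zero for the others. So the correct bucket is selected except with probability $\beta_r$. By Lemma 11, the probability that another member of $\mathcal Y_{2j}(x)$ shares this bucket is at most $\beta_r$. Outside these events the invariant persists.

At the end $2^r>2n$, so only $Y(x)$ remains. The total failure probability is at most $\beta/2+2\sum_r\beta_r\le\beta$.

**Gaussian rounds.** Let

$$\ell_r=\log(2k_r/\beta_r)=O\left(j^{3/2}\sqrt{\rho L}+\rho j^2e^{4j/\omega}+r+\log(1/\beta)\right),$$

and let $C_1$ be a large constant. When $j\le C_1\omega$, use Gaussian noise of variance $j^2/(8\ell_r)$. It meets the accuracy requirement at charge $32\ell_r/j^2$. There are $O(\log N)$ such rounds, and their charges sum to $O(\rho\log N+\sqrt{\rho L}+\log(1/\beta))$. Section 2.2 divides them to any desired grain.

**Sinh-normal rounds.** We use [3, Theorem 17]: if $1<1/\sqrt{\rho'}\le A/\Delta$, then adding $A\operatorname{arsinh}(\mathcal N(0,\Delta^2/2\rho')/A)$ to a query of sensitivity $\Delta$ is $(16\rho',A/8\Delta)$-tCDP.

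When $t=j/\omega>C_1$, take

$$\Delta=2,\qquad A=\omega/8,\qquad\rho'=\max\{256/\omega^2,\ \rho e^{-t}\}.$$

As only two coordinates change, the round is $(32\rho',\omega/128)$-tCDP. The noise in a coordinate has magnitude at least $j/2$ with probability at most

$$2\exp\left(-\rho'\omega^2\sinh^2(4t)/256\right)\le2\exp\left(-\Omega(\rho\omega^2e^{7t})\right).$$

Since $j\ge\omega\ge L/\rho$, we have $\ell_r=O(\rho\omega^2t^2e^{4t})$. So the probability is at most $2e^{-\ell_r}$ if $C_1$ is large enough.

For large $C$ and $C_1$, each charge is at most $\rho/2$. The charges of these rounds sum to $O(\rho+L/\omega^2)=O(\rho)$. □

## 5 LOWER BOUNDS

We return to the problem of Section 3. Put

$$\eta=\zeta\rho,\qquad\gamma=(1-20\zeta)\rho,\qquad B=(m-1)\eta.$$

By (2), $B\ge c_\xi\rho\log\Lambda$. Fix a program of order $\omega$, grain $\gamma$ and budget $B$. Fix also a balanced layout, and let $x$ be the dataset produced by a uniformly random $\pi$. It suffices to show that the program outputs $v_m$ with probability $o(1)$.

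Every group has $2|G|<\omega$, so Lemma 7 applies to it. We use two properties of the encoding.

**Lemma 13.** *Let $G$ be a level-$k$ group.*

1. *If $|S|\le m$, then $g_k$ is uniformly random and independent of $(x_{-G},x_S)$.*
2. *If $k\ge2$ and $G'$ is the group of a child of $G$'s node, then $x_{-G'}$ determines $g_k$.*

*Proof.* For the first claim, condition on the polynomials at all other nodes. Each polynomial at $G$'s node is observed at no more than $m$ nonzero points, so its constant term remains uniform and independent.

For the second, every level-$k$ group retains at least $s_{k-1}>m$ records in $x_{-G'}$. These determine its polynomials. □

### 5.1 Guessing a Pointer Early

We show that $v_k$ cannot be confined to a short list until its group has spent about $k\eta$. This holds even for an observer who knows all the data outside the group.

**Definition 14.** A *level-$k$ guess* consists of:

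- a level-$k$ group $G$ and a set $S\subseteq[n]$ with $|S|\le m-k$;
- a stopping time $\theta$ of the transcript, whose rule may depend on $(x_{-G},x_S)$;
- a list $\mathcal L\subseteq F_k$ of size at most $K_k^\zeta$, determined by $(x_{-G},x_S,\tau_\theta)$.

It *succeeds* if $v_k\in\mathcal L$ and $C_G(\theta)\le(k-1)\eta$. Let $q_k$ be the supremum of the success probabilities of level-$k$ guesses.

The set $S$ is needed because charges depend on records. The time at which an account reaches a given balance can reveal its owner's record, so we hand that record to the observer.

**Lemma 15.** *Let $\delta=e^{-\zeta^2\sqrt\Lambda}$. Then $q_1\le\delta$, and $q_k\le N^2(q_{k-1}+2\delta)$ for $2\le k\le m$.*

*Proof.* Consider a level-$1$ guess. If the program is run on $x_{-G}$, Lemma 13 shows that $v_1\in\mathcal L$ with probability at most $K_1^{\zeta-1}$. Apply Lemma 7 between times $0$ and $\theta$, with $u=0$ and $p=2$. Averaging over $\pi$ with Jensen's inequality gives $q_1\le K_1^{(\zeta-1)/2}\le\delta$.

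Now fix a level-$k$ guess with $k\ge2$. We move it back in time, and then pull it back through $g_k$.

**Step 1: choosing an earlier time.** For $i\in G$ and $0\le j\le m$, define the *marker*

$$\theta_{i,j}=\min\big\{\theta,\ \max\{t:C_{\{i\}}(t)\le j\eta\}\big\}.$$

Charges are known in advance, so this is a stopping time. Its rule depends only on $(x_{-G},x_S,x_i)$. At the earliest marker $C_G=0$, and the latest marker is $\theta$.

Let $t<t'$ be consecutive values of markers, and let $i\in G$. Take the least $j$ with $C_{\{i\}}(t+1)\le j\eta$. Then $\theta_{i,j}>t$, hence $\theta_{i,j}\ge t'$, and so

$$C_{\{i\}}(t')\le j\eta\le C_{\{i\}}(t)+\gamma+\eta.$$

Thus $C_G$ rises by at most $\gamma+\eta$ between consecutive markers.

Suppose the guess succeeds, and let $\theta'$ be the last marker at which $C_G\le(k-2)\eta$. Either $\theta'=\theta$, or $C_G$ exceeds $(k-2)\eta$ at the next marker. In both cases,

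$$C_G(\theta)-C_G(\theta')\le\gamma+2\eta=(1-18\zeta)\rho.\tag{5}$$

Moreover, $C_G$ is a weighted average over the child groups, so some child group $G'$ has

$$C_{G'}(\theta')\le(k-2)\eta.\tag{6}$$

There are at most $|G|(m+1)R\le N^2$ choices of $(i,j,G')$. We *fix* one, and from now on write $\theta'=\theta_{i,j}$. By a union bound, it suffices to prove

$$\Pr[v_k\in\mathcal L,\ (5),\ (6)]\le q_{k-1}+2\delta.\tag{7}$$

**Step 2: moving the list back in time.** Define

$$\mathcal L^*=\big\{v\in F_k:\ \mathbb P_{x_{-G}}[v\in\mathcal L\mid\tau_{\theta'}]\ge K_k^{-(1-2\zeta)}\big\}.$$

These conditional probabilities sum to at most $K_k^\zeta$, so $|\mathcal L^*|\le K_k^{1-\zeta}$. With $S'=S\cup\{i\}$, the set $\mathcal L^*$ is determined by $(x_{-G},x_{S'},\tau_{\theta'})$.

For each fixed $x$, apply Lemma 7 to the event $v_k\in\mathcal L$, with $p=1/\zeta$. Using (3) and $|G|^2\le(1+3\zeta)s_k^2$, we get

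$$\begin{aligned}\Pr[v_k\in\mathcal L,\ v_k\notin\mathcal L^*,\ (5)]&\le\exp\left(\zeta\rho s_k^2\left[\frac{(1+3\zeta)(1-18\zeta)}{1-\zeta}-(1-2\zeta)(1-5\zeta)\right]\right)\\&\le e^{-7\zeta^2\rho s_k^2}\le\delta.\end{aligned}\tag{8}$$

This is where we use that the grain is below $\rho$.

**Step 3: pulling the list back through the table.** Let $E$ be the event that $|g_k^{-1}(\mathcal L^*)|>K_{k-1}^\zeta$.

First run the program on $x_{-G}$. By Lemma 13, $g_k$ is then uniform and independent of $\mathcal L^*$. Given $\mathcal L^*$, its $K_{k-1}$ entries fall in $\mathcal L^*$ independently, each with probability at most

$$K_k^{-\zeta}=K_{k-1}^{-\zeta R^2}\le K_{k-1}^{-2}.$$

The probability that at least $h$ of them do so is at most $K_{k-1}^{-h}$. By (2) and (3), $K_{k-1}^\zeta\ge N^4$. So $E$ has probability at most $e^{-N^4}$ in this experiment.

To return to the real input, apply Lemma 7 between times $0$ and $\theta'$, with $u=B$ and $p=2$. Averaging over $\pi$ gives

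$$\Pr[E]\le\exp(N^2B-N^4/2)\le\delta.\tag{9}$$

Let $\mathcal L'=g_k^{-1}(\mathcal L^*)$ if $E$ does not occur, and let $\mathcal L'=\emptyset$ otherwise. The dataset $x_{-G'}$ determines $x_{-G}$ and, by Lemma 13, also $g_k$. Hence $(G',S',\theta',\mathcal L')$ is a level-$(k-1)$ guess.

Since $v_k=g_k(v_{k-1})$, this guess succeeds whenever $v_k\in\mathcal L^*$, (6) holds, and $E$ does not occur. Together with (8) and (9), this proves (7). □

### 5.2 Completing the Proofs

*Proof of Theorem 2, Part 2.* Take $G$ to be the root's group, $S=\emptyset$, $\theta$ the final time, and $\mathcal L$ the singleton containing the program's output. Since $C_G\le B=(m-1)\eta$, this level-$m$ guess succeeds whenever the program is correct. By Lemma 15 and (2),

$$q_m\le(3N^2)^m\delta\le\exp\left(O(\log^2N)-\zeta^2\log^{5/2}N\right)=o(1).$$

Unbalanced layouts add a further $o(1)$.

It remains to handle the steps exempt from the grain restriction. Divide the Gaussian ones as in Section 2.2. For an $\varepsilon$-DP step, lower every charge above $\gamma$ to $\gamma$. This does not increase the budget.

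The validity of the charges was used only in (1), and only for groups of size $s\ge s_0$ with $p\le1/\zeta$. For a pure step, one deletion changes each norm in that argument by a factor of at most $e^\varepsilon$. So (1) remains true with the lowered charges provided $\varepsilon\le\zeta\gamma s_0$. By (2),

$$\zeta\gamma s_0\ge\tfrac12\zeta\sqrt\rho\,\log^{5/4}N\ge\sqrt\rho\log N.\qquad□$$

*Proof of Corollary 3.* Use the problem above with $\rho=1$, $\omega=\infty$ and $\xi=1/2$. Give the program $tn$ samples, where $1\le t\le\sqrt{(m-1)\eta}$. With probability $1-o(1)$, the points are distinct and every level-$k$ group has size between $ts_k$ and $(1+\zeta)ts_k$.

Repeat the proof with $\gamma$, $\eta$ and $B$ divided by $t^2$. The bounds on $|G|^2u$ in Lemma 7 are unchanged, and Step 1 still has at most $N^2$ choices. The condition on pure steps becomes $\varepsilon\le\zeta\gamma s_0/t$, which holds for $\varepsilon=O(1)$.

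Thus every such program of budget $(m-1)\eta/t^2\ge1$ fails. Since $m=\Theta(\log n)$, the corollary follows. □
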